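# The number of priority levels needed in linear goal programming when all the data vary

Claude

*Autonomous unpublished manuscript*

A lexicographic linear goal programming (GP) problem with $K$ priority levels is usually solved as $K$ scalar problems, and the variables of its symmetric dual are $K$-vectors. We determine how far $K$ can be lowered by a reformulation into which the data are only substituted. For well-posed problems of given dimensions, with data scaled to $[-1,1]$, we construct one two-level GP problem of polynomial size whose optimal set projects onto the original one for all real values of the matrix, the bounds and the weights. Its coefficients are finite and affine in the data. For $K\ge2$, no one-level problem with finite coefficients depending continuously on the data can do this, whatever its size. For the last achievement value the exact number of levels is $\min\{K,3\}$.

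## 1. Introduction

We study the lexicographic linear GP problem in the form given to it by Ogryczak [9]:

$$\operatorname{lexmin}\{U(-Cx)_+ + W(Cx)_+ :\ b^-\le x\le b^+\}. \tag{1.1}$$

Here $C$ is an $m\times n$ matrix, and the $K\times m$ weight matrices $U,W$ have one row for each priority level. For $K=1$ the dual constructed in [9] is a problem of the same kind. For $K>1$ each dual variable is a $K$-vector, the dual feasible set need not be closed, and the dual is solved level by level ([9], Proposition 3.3 and Corollary 3.4). The optimum is also unstable [8], and marginal vectors are obtained in [9] only for perturbations of the bounds.

We ask how far the number of levels can be reduced by adding variables and goals. Like the dual, the new problem should be written down from the data without solving anything. The known reductions have the following limitations:

— Equivalent weights [12] give one level, but they depend on the instance. Those of Sugishita and Carvalho ([13], Lemma 6) serve all right-hand sides, but require an integer matrix and integer costs, and grow with them.

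— The rounding of Frank and Tardos [2] removes the dependence on the size of the costs. It is an algorithm applied to the data, and it still needs an integer matrix. Recent simulations of optimization algorithms by pairs of linear programs [6, 14] also keep the polytope fixed.

— Replacing the first level by its primal-dual optimality conditions is valid for all real data. When repeated, it gives a size exponential in $K$.

We let all the data, including $C$, range over real numbers in $[-1,1]$, and require the coefficients of the new problem to depend on them continuously. The answer is as follows.

| Object to be reproduced | Coefficients of the new problem | Least number of levels |
|---|---|---|
| optimal set | finite | $\min\{K,2\}$ |
| last achievement value | finite | $\min\{K,3\}$ |
| optimal set | infinite bounds admitted | $1$ |

The lower bounds follow from semicontinuity and hold for every size. The main result, Theorem 5.1, is an example which attains them with polynomial size and without large constants. It rests on polynomially many continuous functions of the data whose zero pattern determines the optimal face. We also prove that at least $\max\{mn,\,K\min(m,n)\}$ such functions are necessary.

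Several ingredients have earlier sources. Section 3 combines lexicographic duality [7, 9] with the scaling device of [3]. Proposition 4.2 uses the pigeonhole argument of Siegel's lemma and the rapidly varying sequences familiar from algebraic complexity [1]. It gives a nonlinear counterpart of Goemans' lemma on geometrically decreasing sums (see [10]). The random constants are chosen in the manner of [4], and the evaluation of a network by a linear program follows [6, 13]. The last lower bound uses the chains of discontinuities of [5].

The notation is as follows:

- $\le$ and $(\cdot)_+$ act componentwise;
- $R\succeq0$ means that every column of $R$ is lexicographically nonnegative;
- $\operatorname{supp}v$ is the set of indices of the nonzero entries of $v$;
- $N=mn+2n+2Km$ is the number of data in (1.1);
- "polynomial" means bounded by a fixed polynomial in $N$.

## 2. The templates

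Fix $m,n,K\ge1$ and write $H=(C,b^-,b^+,U,W)$. As in [9], the problem is *well-posed* if $U+W\succeq0$ and $b^-\le b^+$. Let $\mathcal H$ be the set of well-posed data with all entries in $[-1,1]$. Any well-posed problem with finite data is brought into $\mathcal H$ by scaling $C$, the weights and $x$. We denote the optimal set by $S(H)$ and the optimal achievement vector by $a(H)$.

A *template* is a GP problem of fixed dimensions whose coefficients are continuous functions of $H\in\mathcal H$, and which is well-posed for every such $H$. Some of its bounds may be the constants $\pm\infty$. If none is, the template is *finite*.

A template *reproduces the optimal set* if, for every $H\in\mathcal H$, the projection of its optimal set on $n$ distinguished variables is $S(H)$. It *reproduces the last achievement* if the last component of its optimal achievement vector is always $a_K(H)$.

We call a template *elementary* if

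1° its weights and bounds are constants from $\{-1,0,1\}$;

2° each entry of its matrix is an integer or an integer multiple of one entry of $H$;

3° its dimensions and the absolute values of these integers are polynomial.

Any sum of positive parts of affine forms is a GP objective, since constant terms can be supplied by a variable fixed at 1.

**THEOREM 2.1.** *A finite template which reproduces the optimal set has at least $\min\{K,2\}$ levels. A finite template which reproduces the last achievement has at least $\min\{K,3\}$ levels.*

*Proof.* Let $H_i\to H$ in $\mathcal H$, and let $\xi_i$ be optimal in a finite template for $H_i$. The sequence $\xi_i$ is bounded. Let $\xi$ be any of its cluster points. Then $\xi$ is feasible for $H$, and every point feasible for $H$ is a limit of points feasible for $H_i$. Hence $\xi$ minimizes the first objective for $H$. It follows that the first achievement of the template is continuous and the second is lower semicontinuous. If there is only one level, $\xi$ is optimal.

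Let $K\ge2$. Take $c_{11}=1$, all other entries of $C$ zero, the box $[-1,1]^n$, and $U=-W$. The objective is $x_1$ times the first column of $W$. Let this column be $(\alpha,-1)^T$ if $K=2$, and $(\alpha,-1,0,\dots,0,1)^T$ if $K\ge3$.

All optimal solutions have $x_1=-1$ when $\alpha>0$, and $x_1=1$ when $\alpha=0$. This excludes one level for the optimal set. For $K=2$ the value $a_2$ is discontinuous. For $K\ge3$ we have $a_K=-1$ when $\alpha>0$ and $a_K=1$ when $\alpha=0$, so $a_K$ is not lower semicontinuous. ∎

## 3. The linear primal-dual system

We first put (1.1) in standard form. Let $x=x'-x''$, and let $v=(x',x'',p^-,p^+,d^-,d^+)$ be a vector of $q=4n+2m$ nonnegative variables subject to

$$x-p^-=b^-,\qquad x+p^+=b^+,\qquad Cx+d^--d^+=0 .$$

Write these equations as $Av=b$. Write the objective $Ud^-+Wd^+$ as $Gv$, where $G$ has rows $g^1,\dots,g^K$. The matrix $A$ has full row rank. Every entry of $A,b,G$ is $0$, $\pm1$, or an entry of $H$ up to sign.

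For a given $x$, the feasible deviations are $d^\pm=(\pm Cx)_++e$ with $e\ge0$, and $e$ adds $(U+W)e\succeq0$ to the objective. So the standard form is solvable, its optimal value is $a(H)$, and its optimal set is mapped onto $S(H)$. Moreover, every $x\in S(H)$ comes from an optimal $v\in[0,n+1]^q$.

Let $F_0=\{v\ge0: Av=b\}$, and let $F_k$ be the set of minimizers of $g^k$ on $F_{k-1}$. Each $F_k$ is a nonempty face of $F_0$. If $J(H)$ denotes the union of the supports of the points of $F_K$, then

$$F_K=\{v\in F_0:\ \operatorname{supp}v\subseteq J(H)\}. \tag{3.1}$$

Consider the following homogeneous system in columns $v^k$, rows $y^k,r^k$ and scalars $\tau_k$, where $k=1,\dots,K$ and $r^0=0$:

$$
\begin{gathered}
Av^k=\tau_k b,\qquad r^k=r^{k-1}+\tau_k g^k-y^kA\ge0,\qquad g^kv^k=y^kb,\\
v^1\ge\dots\ge v^K\ge0,\qquad \tau_1\ge\dots\ge\tau_K\ge0 .
\end{gathered} \tag{3.2}
$$

It contains no lexicographic inequality.

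**THEOREM 3.1.** *The values taken by $v^K$ in the solutions of (3.2) with $\tau_K=1$ are exactly the points of $F_K$.*

*Proof.* Take such a solution. We show by induction that $v^k/\tau_k\in F_k$ and that $r^k$ vanishes on $F_k$. First, $v^k/\tau_k\in F_{k-1}$. This is clear for $k=1$, and for $k>1$ it follows from $\operatorname{supp}v^k\subseteq\operatorname{supp}v^{k-1}$. Next, every $v\in F_{k-1}$ satisfies

$$0\le r^kv=\tau_kg^kv-y^kb=\tau_k\,(g^kv-g^kv^k/\tau_k).$$

This gives both assertions.

Conversely, let $v^*\in F_K$. The cone of feasible directions at $v^*$ has finitely many generators, and $G$ maps each of them to a lexicographically nonnegative vector. Hence $v^*$ minimizes $\sum_k\varepsilon^kg^k$ on $F_0$ for all small $\varepsilon>0$. Some basis $B$ is primal and dual feasible for a sequence of values of $\varepsilon$ tending to zero.

Put $Y=G_BA_B^{-1}$ and $R=G-YA$, with rows $Y^k,R^k$. Along this sequence $\sum_k\varepsilon^kR^k\ge0$ and $\sum_k\varepsilon^kR^kv^*=0$. Therefore $R\succeq0$ and $Rv^*=0$. For sufficiently small $\varepsilon$, the choice

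$$\tau_k=\varepsilon^{k-K},\qquad v^k=\tau_kv^*,\qquad y^k=\tau_kY^k,\qquad r^k=\sum_{i\le k}\tau_iR^i$$

satisfies (3.2). ∎

**COROLLARY 3.1.** *A one-level template with infinite bounds, having $O(K(m+n))$ variables and goals, reproduces the optimal set.*

*Proof.* Minimize the total violation of (3.2), of $\tau_K=1$, and of the equations expressing $x$ through $v^K$. ∎

By Theorem 2.1, for $K\ge2$ the variables of this template cannot be given finite bounds. The finite case needs a further construction.

## 4. The zero tests

Add slack variables to (3.2) and split its free variables. The system becomes

$$D\zeta=0,\qquad\zeta\ge0, \tag{4.1}$$

where $D$ is a $\mu\times\nu$ matrix with $\mu,\nu=O(K(m+n))$. Its entries are $0$, $\pm1$, or entries of $H$ up to sign.

A solution with $\tau_K=1$ can be added to any solution. Hence Theorem 3.1 shows that $j\in J(H)$ if and only if $v^K_j>0$ in some solution of (4.1).

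A *test* is a scalar GP problem

$$\varphi=\frac1{\mu\nu}\min\{\|D\zeta\|_1:\ \beta^-\le\zeta\le\beta^+\},\qquad \beta^\pm\in\{-1,0,1\}^\nu,\quad\beta^-\le\beta^+ . \tag{4.2}$$

Its value lies in $[0,1]$. The *trivial* test has $\beta^\pm=0$ and value zero.

**PROPOSITION 4.1.** The set $J(H)$ can be found in polynomial time by an algorithm whose only access to $H$ is to ask whether the value of a test is zero.

*Proof.* For disjoint index sets $E,Z$ put

$$\Lambda(E,Z)=\{\zeta:\ D\zeta=0,\ \ \zeta_j\ge0\text{ for }j\in Z,\ \ \zeta_j=0\text{ for }j\notin E\cup Z\}.$$

This cone is nonzero exactly when it contains a point of $[-1,1]^\nu$ with some coordinate equal to $\pm1$. That is decided by at most $2\nu$ tests. The case $Z=\emptyset$ decides whether the columns indexed by $E$ are independent.

We maintain a set $V$ which is the support of a solution $\zeta^0$ of (4.1), starting with $V=\emptyset$. Choose greedily a set $E\subseteq V$ indexing a basis of the columns in $V$, and let $Z$ be the complement of $V$.

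Suppose that some solution of (4.1) is nonzero outside $V$. Expressing the columns in $V$ through those in $E$, we obtain a nonzero point of $\Lambda(E,Z)$. Thus, if $\Lambda(E,Z)=\{0\}$, the set $V$ is the largest support, and it gives $J(H)$.

Otherwise, delete elements of $Z$ one at a time until $Z$ is minimal subject to $\Lambda(E,Z)\ne\{0\}$. The resulting set is nonempty, because the columns in $E$ are independent. By minimality, a nonzero point of $\Lambda(E,Z)$ is positive on $Z$. Adding a large multiple of $\zeta^0$ to it gives a solution with support $V\cup Z$. Replace $V$ by this set and repeat. There are at most $\nu$ enlargements. ∎

We shall also run this algorithm with wrong answers. By adding a clock and trivial tests, we may assume that it always asks exactly $T$ tests, with $T$ polynomial, and then returns some set.

Encode the answers by $z\in\{0,1\}^T$, where $z_t=0$ means "zero". The bounds of the $t$-th test are computed from $z_1,\dots,z_{t-1}$ by a Boolean circuit of polynomial size. The returned set $J[z]$ is computed from $z$ in the same way. Let $\varphi_t(z)$ be the value of the $t$-th test, and put

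$$\eta(z)=\sum_{t:\ z_t=0}\varphi_t(z).$$

A positive test value can be arbitrarily small, so no fixed tolerance gives correct answers for all $H$. We shall take the tolerance from the errors of the preceding attempt.

Fix $0<\gamma\le1/(2T)$ and put $\eta_0=1$. The *run* with parameter $\gamma$ consists of rounds $i=1,2,\dots$, each made of two steps.

1° Execute the algorithm. Answer "zero" when the test value is below $\gamma\eta_{i-1}^2$, and "positive" when it is above. If equality occurs, the run *fails* and stops.

2° Let $z^i$ be the answers given, and put $\eta_i=\eta(z^i)$. If $\eta_i=0$, the run *succeeds* and stops.

In a successful round every answer is correct, so $J[z^i]=J(H)$. In every completed round

$$\eta_i\le T\gamma\eta_{i-1}^2\le\tfrac12\eta_{i-1}^2 . \tag{4.3}$$

We need a bound on the number of rounds which does not depend on $H$, and a way of avoiding failure. Both come from algebraic dependence.

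A *quotient of size* $\ell$ is an expression $P/Q$, where $P,Q$ are integer polynomials in the $N$ data, each of degree at most $\ell$ and with sum of absolute values of coefficients at most $2^\ell$. It *represents* the number $P(H)/Q(H)$ at $H$, provided that $Q(H)\neq0$.

A test is a linear program in $(\zeta,e)$ with constraints $-e\le D\zeta\le e$ and $\beta^-\le\zeta\le\beta^+$. Its optimum is attained at a vertex. By Cramer's rule, its value is represented by a quotient of polynomial size, determined by the bounds and by $\mu+\nu$ active constraints. There are at most $6^\nu4^{\mu+\nu}$ such quotients.

Adding and dividing them, we obtain a polynomial integer $\ell\ge1$ and a family $\mathcal F$ of at most $2^\ell$ quotients of size $\ell$, independent of $H$ and $\gamma$, with the following property. At every $H\in\mathcal H$, members of $\mathcal F$ represent

- every test value $\varphi$,
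- every number $\eta(z)$,
- every ratio $\varphi/\eta(z)^2$ with $\eta(z)>0$.

Choose an integer $M=O(N\log N)$ such that

$$2^M>(4M\ell)^{N+1}. \tag{4.4}$$

By a *relation* we mean a nonzero multilinear polynomial in $M$ variables with coefficients in $\{-1,0,1\}$.

**PROPOSITION 4.2.**

1° For any $M$ quotients $P_i/Q_i$ of size $\ell$, there is a relation $\Phi$ such that $\Phi(P_1/Q_1,\dots,P_M/Q_M)=0$ wherever no $Q_i$ vanishes.

2° No relation vanishes at a point $(\eta_1,\dots,\eta_M)$ with $0<\eta_1\le\frac12$ and $0<\eta_{i+1}\le\eta_i^2$ for all $i<M$.

*Proof.* 1° For $I\subseteq\{1,\dots,M\}$, form the product $\prod_{i\in I}P_i\prod_{i\notin I}Q_i$. Consider the sum of these products over any collection of sets $I$. Its degree is at most $M\ell$, so it is described by at most $(4M\ell)^N$ coefficients. Each coefficient is an integer of absolute value at most $2^{M+M\ell}$, and so has at most $2^{4M\ell}$ possible values.

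There are thus at most $2^{(4M\ell)^{N+1}}$ different sums, while there are $2^{2^M}$ collections. By (4.4), two collections have the same sum. Subtract one sum from the other and divide by $Q_1\cdots Q_M$.

2° Order the monomials $\prod_{i\in I}\eta_i$ by the integers $\sum_{i\in I}2^{i-1}$. Passing from a monomial to the next multiplies it by $\eta_k/(\eta_1\cdots\eta_{k-1})$ for some $k$. This ratio does not increase with $k$, so it is at most $\eta_1\le\frac12$. Hence the first monomial occurring in a relation is strictly larger than the sum of all later ones. ∎

**PROPOSITION 4.3.** Let $\omega=\ell M+M+N+1$. Choose $k_1,\dots,k_M$ independently and uniformly from $\{1,\dots,2^\omega-1\}$, and put $\gamma_i=k_i/(2T\cdot2^\omega)$. With probability at least $1-2^{-N}$ the following holds: for every $H\in\mathcal H$, one of the runs with parameters $\gamma_1,\dots,\gamma_M$ succeeds within $M$ rounds.

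*Proof.* Suppose that a run neither fails nor succeeds within $M$ rounds. Then $\eta_1,\dots,\eta_M$ are positive, satisfy (4.3), and are represented at $H$ by members of $\mathcal F$. This contradicts Proposition 4.2. So it is enough to exclude the failure of all $M$ runs.

For each $M$-tuple of members of $\mathcal F$, fix one relation given by Proposition 4.2. If a run fails at $H$, its parameter equals $\varphi/\eta_{i-1}^2$ for some test and some round, and is therefore represented at $H$ by a member of $\mathcal F$. Consequently, if all the runs fail at some $H$, one of the fixed relations vanishes at $(\gamma_1,\dots,\gamma_M)$.

The product of the fixed relations is a nonzero polynomial of degree at most $M2^{\ell M}$. A nonzero polynomial of degree $d$ vanishes on at most a fraction $d/|X|$ of a grid $X^M$ [11]. The probability in question is thus at most $M2^{\ell M}/(2^\omega-1)\le2^{-N}$. ∎

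From now on we fix parameters with this property.

## 5. The two-level template

The runs will be carried out by a *network*. This is a sequence of numbers $\pi_0=1,\pi_1,\pi_2,\dots$ defined by *gates*

$$\pi_i=\min_\zeta\sum_r\big(f_{ir}(\pi_0,\dots,\pi_{i-1})+h_{ir}\zeta\big)_+ . \tag{5.1}$$

The $f_{ir}$ are linear forms with constant rational coefficients. Each entry of a row $h_{ir}$ is a rational constant or a rational multiple of an entry of $H$. The vector $\zeta$ is unrestricted and may be absent.

We call the network *small* if

1° the numbers of gates, forms and variables are polynomial;

2° all the rational constants can be written with polynomial numerators over one polynomial denominator;

3° for every $H\in\mathcal H$ we have $\pi_i\le1$, and each minimum is attained with $\|\zeta\|_\infty\le1$.

By 3° and induction, the values of a small network are continuous on $\mathcal H$.

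**PROPOSITION 5.1.** There is a small network with distinct gates $\pi_\rho$ and $\pi_{\rho j}$, where $\rho$ takes $M^2$ values and $j=1,\dots,q$, such that for all $H\in\mathcal H$

$$j\notin J(H)\iff \pi_{\rho j}>0\ \text{ and }\ \pi_\rho=0\ \text{ for some }\rho . \tag{5.2}$$

*Proof.* Say that a string of bits $z$ is *held at scale* $s\in[0,1]$ if the network has computed $s$ and all the products $sz_t$. The following operations are available.

(a) *Boolean operations.* Negation is $s-sz_t$, and conjunction is $(sz_t+sz_{t'}-s)_+$.

(b) *Lowering the scale.* If $0\le s'\le s$ has been computed, then $s'z_t=(sz_t+s'-s)_+$.

(c) *Evaluation of a test.* If bits describing the bounds of a test are held at scale $s$, then the entries of $s\beta^\pm$ are differences of computed values. We have

$$s\varphi=\frac1{\mu\nu}\min_\zeta\Big(\|D\zeta\|_1+\mu\|(s\beta^--\zeta)_+\|_1+\mu\|(\zeta-s\beta^+)_+\|_1\Big).$$

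Indeed, every column of $D$ has 1-norm at most $\mu$, so clipping $\zeta$ to the box $[s\beta^-,s\beta^+]$ does not increase the expression. This is a gate of the form (5.1), with a minimizer in $[-1,1]^\nu$.

(d) *Multiplication by $\eta(z)$.* Let $z$ be held at scale $s$, with $\eta(z)\le1$. Use (a) to form the $T$ tests, replacing the $t$-th by the trivial test when $z_t=1$. Evaluating them by (c) and adding gives $s\eta(z)$. Lowering a copy of $z$ to this scale and repeating gives $s\eta(z)^2$.

(e) *Multiplication by a parameter $\gamma$.* Horner's rule does this with $\omega$ halvings and one division by $2T$.

We simulate each run separately, starting at scale $1$. In round $i$ we hold the answers given so far and, if $i>1$, the string $z^{i-1}$. To answer the next test, compute

$$\Delta=s\varphi_t-\gamma s\eta_{i-1}^2 .$$

The new scale is $|\Delta|=(\Delta)_++(-\Delta)_+$, which is at most $s$. The number $(\Delta)_+$ is the new answer, held at this scale. The older bits are lowered by (b).

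At the end of round $i$, let $s$ be the current scale and let $\rho$ denote the pair (run, round). Compute

$$\pi_\rho=s\eta_i,\qquad \pi_{\rho j}=\begin{cases}s&\text{if }j\notin J[z^i],\\0&\text{otherwise,}\end{cases}$$

and start the next round at scale $\pi_\rho$.

The scale becomes zero exactly when the run fails or succeeds. All subsequent gates of that run then have value zero. The resulting network is small, with common denominator $2T\mu\nu$.

If $\pi_{\rho j}>0=\pi_\rho$, then the round was completed with $\eta_i=0$, and so $j\notin J[z^i]=J(H)$. Conversely, Proposition 4.3 provides a successful round. It ends with $s>0$ and $\eta_i=0$, so its index $\rho$ serves every $j\notin J(H)$. ∎

The nonzero values of this network can be arbitrarily small. Symmetric duality converts their zero pattern into quantities of unit size. Recall from [9] that the scalar problem (1.1), with weights $u,w$, has the dual

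$$\max\{(-yC)_+b^--(yC)_+b^+:\ -w\le y\le u\}. \tag{5.3}$$

The primal objective is the maximum of $-yCx$ over the dual box, and the dual objective is its minimum over the primal box. After a change of sign, (5.3) is a well-posed GP problem with matrix $C^T$ and weights $-b^-,b^+$. In particular, the dual of an elementary one-level template is elementary.

**PROPOSITION 5.2.** For every small network there is an elementary one-level template, containing a variable $y_i$ for each gate, whose optimal set projects onto

$$\{y:\ 0\le y_i\le1\text{ for all }i,\quad y_i=0\text{ whenever }\pi_i>0\} \tag{5.4}$$

for every $H\in\mathcal H$.

*Proof.* Insert copying gates so that the network is arranged in layers, each reading only the preceding one, with $\pi_0$ in layer zero. It suffices to treat this larger network. Let $\lambda$ be its number of gates. Let $\kappa\ge1$ be a polynomial integer which bounds, for each $i$, the sum of absolute values of the coefficients of all the forms $f_{ir}$.

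Multiply every $f_{ir}$ by $\theta=1/(4\kappa\lambda)$. By homogeneity, the values and minimizers in layer $d$ are multiplied by $\theta^d$, and the zero pattern is preserved. Denote the new values by $\pi^*_i$. Denote the new right-hand side of (5.1), as a function of its inputs, by $\psi_i$. Then, for every vector $\pi$ with $\pi_0=1$,

$$|\psi_i(\pi)-\pi_i^*|\le\frac{\delta}{4\lambda},\qquad\text{where }\delta=\|\pi-\pi^*\|_1 . \tag{5.5}$$

Introduce variables $e_{ir}\in[0,1]$ and vectors $\zeta_i$ with entries in $[-1,1]$. For the rest of the proof put

$$\pi_i=\sum_re_{ir},\qquad \hat f_{ir}=\theta f_{ir}(\pi)+h_{ir}\zeta_i,\qquad \chi_i=\sum_r\big(e_{ir}+2(\hat f_{ir}-e_{ir})_+\big).$$

For $e\ge0$ and any real $f$ we have $e+2(f-e)_+=(f)_++|e-(f)_+|$. Hence

$$\chi_i\ge\sigma_i+|\pi_i-\sigma_i|,\qquad\text{where }\sigma_i=\sum_r(\hat f_{ir})_+\ge\psi_i(\pi).$$

The function $\sigma\mapsto\sigma+|\pi_i-\sigma|$ is nondecreasing and has Lipschitz constant 2. So (5.5) gives

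$$\chi_i\ge\pi_i^*+|\pi_i-\pi_i^*|-\frac{\delta}{2\lambda}.$$

Let $\Omega$ be a polynomial common denominator of the constants in the $\hat f_{ir}$. Put $\Psi=2\Omega\sum_i\chi_i$ and $\Psi^*=2\Omega\sum_i\pi_i^*$. Summing over the gates, we obtain

$$\Psi\ge\Psi^*+\|\pi-\pi^*\|_1 . \tag{5.6}$$

There is a feasible point with $\pi=\pi^*$ and $\Psi=\Psi^*$. To obtain it, take for $\zeta_i$ the minimizers of the gates and put $e_{ir}=(\hat f_{ir})_+$.

The minimization of $\Psi$ is an elementary one-level template. Add to it the goals $\pi_i$, each with weights $u=1$ and $w=0$, and pass to the dual (5.3). The dual variable $y_i$ of the goal $\pi_i$ ranges over $[0,1]$.

Fix these variables and maximize the dual objective over the remaining ones. By the minimax theorem and (5.6), the result is

$$\min\Big(\Psi-\sum_iy_i\pi_i\Big)=\Psi^*-\sum_iy_i\pi_i^* .$$

Thus $y$ extends to an optimal dual solution if and only if $\sum_iy_i\pi_i^*=0$. The dual is the required template. ∎

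**THEOREM 5.1.** *For all $m,n,K$ there is an elementary two-level template which reproduces the optimal set, and an elementary three-level template which reproduces the last achievement. A randomized algorithm, given only $m,n,K$, constructs them in polynomial time. With probability at least $1-2^{-N}$ its output is correct simultaneously for all $H\in\mathcal H$.*

*Proof.* As the first level, take the template of Proposition 5.2 for the network of Proposition 5.1. Add variables $x\in[-1,1]^n$ and $\bar v\in[0,1]^q$, which do not occur at this level. Put $v=(n+1)\bar v$, with blocks named as in Section 3. At the second level minimize

$$\|x-x'+x''\|_1+\|Av-b\|_1+\sum_{\rho,j}(\bar v_j-y_{\rho j}+y_\rho-1)_++(q+1)\sum_\rho(1-y_\rho)_+ . \tag{5.7}$$

The resulting template is elementary.

Let $y^*$ be the greatest point of (5.4), so that $y_i^*=1$ if $\pi_i=0$ and $y_i^*=0$ otherwise. On the unit cube, (5.7) is nonincreasing in every $y_{\rho j}$ and decreasing in every $y_\rho$. Hence, for fixed $x$ and $\bar v$, its minimum over the first-level optimal set is attained at $y^*$.

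At $y^*$, the term with indices $\rho,j$ equals $\bar v_j$ if $\pi_{\rho j}>0=\pi_\rho$, and equals zero otherwise. By (5.2) and (3.1), the first three summands of (5.7) vanish exactly when $v\in F_K$ and $x=x'-x''$. The last summand does not depend on $x$ or $\bar v$.

The set $S(H)$ is nonempty, and each of its points comes from some $v\in F_K\cap[0,n+1]^q$. Therefore every optimal solution of the template has $v\in F_K$, and the optimal values of $x$ form exactly $S(H)$.

For the last achievement, add the goal $g^Kv$ at a third level, with weights $u=-1$ and $w=1$. The third objective is then $g^Kv$, which equals $a_K(H)$ on $F_K$.

All the steps take polynomial time. The only random step is that of Proposition 4.3. ∎

Problem (1.1) is itself a finite template, so Theorems 2.1 and 5.1 give the following.

**COROLLARY 5.1.** *The least number of levels of a finite template is $\min\{K,2\}$ for the optimal set and $\min\{K,3\}$ for the last achievement. Both numbers remain the same if the template must have polynomial size and coefficients affine in the data.*

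The construction reads $J(H)$ from the zero pattern of $M^2(q+1)=O((m+n)N^2\log^2N)$ continuous functions. Although $J(H)$ consists of only $O(m+n)$ bits, the number of functions cannot be brought down to that order.

**THEOREM 5.2.** *Let $\pi_1,\dots,\pi_\lambda$ be continuous real functions on $\mathcal H$ such that $J(H)$ depends only on which of them vanish at $H$. Then*

$$\lambda\ge\max\{mn,\ K\min(m,n)\}.$$

*In particular, $\lambda\ge N/5$ when $m\le n$.*

*Proof.* A sufficiently small change of $H$ keeps every nonzero $\pi_i$ nonzero. If it also changes $J(H)$, the number of vanishing functions must decrease. It is therefore enough to exhibit long sequences of changes, each of which can be made arbitrarily small and alters $J(H)$.

Let $r=\min(m,n)$. Take $c_{jj}=1$ for $j\le r$, all other entries of $C$ zero, the box $[-1,1]^n$, and $U=-W$. Start with $W=0$. For each $j\le r$, make the entries of column $j$ of $W$ nonzero one at a time, from priority $K$ up to priority 1, with alternating signs. The first change fixes $x_j$ at one bound, and each later change moves it to the opposite bound. This alters $J(H)$ a total of $Kr$ times.

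Next take the box $[0,1]^n$ and $U=0$. Let the first row of $W$ consist of ones, and let its other rows be zero. Start with $C=0$. For $j=1,\dots,n$, make $c_{1j},\dots,c_{m-1,j}$ negative one at a time, and then make $c_{mj}$ positive.

The optimal value stays zero, so optimal solutions have $d^+=0$ and $d^-=-Cx$. When column $j$ is reached, the last goal forces $x_1=\dots=x_{j-1}=0$, and hence $d^-=0$. Making $c_{ij}$ negative brings the index of $d_i^-$ into $J(H)$. Making $c_{mj}$ positive removes the index of $p_j^-$. This gives $mn$ changes.

Finally, $N\le3mn+2Km$. ∎

## 6. Conclusion

Every well-posed lexicographic GP problem with finite data can, after scaling, be substituted into a fixed two-level problem of polynomial size with finite coefficients. The symmetric dual of that problem has 2-vectors as its variables, whatever the original $K$. For $K\ge2$, no finite template reaches a single level.

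The three-level template is affine in the data. Hence the marginal value of $a_K$, in any direction that stays in $\mathcal H$, is a marginal value of a three-level problem under a perturbation of the matrix alone. Extending the marginal formula of [9] to that case would therefore cover any number of levels.

The finite templates are large, and they are not offered as a solution method. We have not shown that their constants can be found deterministically in polynomial time, or that the original weights and bounds can be kept out of the new matrix. A polynomial gap also remains between Theorem 5.2 and the number of functions used in the construction.
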